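# A short proof that graph distances approximate geodesic distances

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum justify the central step of the Isomap algorithm [2]. That step joins nearby points of a finite sample from a submanifold $M\subset\mathbb R^n$, and uses shortest paths in the resulting graph to estimate distances in $M$. Their Main Theorem A lists explicit conditions under which the estimate is accurate. Their Main Theorems B and C verify these conditions for random samples, with the following consequence.

**Asymptotic Convergence Theorem.** *Fix $\lambda_1,\lambda_2,\mu\in(0,1)$. If the graph is built at a suitable scale and the sampling density is high enough, then with probability at least $1-\mu$ all pairs of distinct data points satisfy*

$$1-\lambda_1\le\frac{\text{graph distance}}{\text{geodesic distance}}\le 1+\lambda_2 .$$

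In this note we prove the three Main Theorems from scratch, with no loss in the constants. The printed statement of Main Theorem C needs a correction when the density is not constant. We prove the corrected statement and give a counterexample to the printed one.

The proof in [1] has three parts, and we replace each of them.

*The upper bound* is obtained in [1] by subdividing a curve, moving each division point to a data point, and summing the errors. Arias-Castro and Le Gouic [3, Proposition 1] give the simplest version we know, and the recent papers [4, 5] also subdivide. We instead take a single step towards the target and use induction. This kind of induction is familiar from the theory of geometric spanners [6].

*The lower bound* rests in [1] on the Minimum Length Lemma, whose proof uses polygonal approximation and three auxiliary lemmas. In [3] that lemma is quoted, and a short proof of a weaker bound is derived from a result of Dubins [7] by projecting onto the tangent at an endpoint. The weaker bound does not give the constants of [1]. Projecting onto the tangent at the midpoint does. This idea is not ours: it comes from the classical proof of Schur's comparison theorem (see [8]).

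*The probabilistic estimates* use three coverings of $M$ in [1], each with a packing bound and a union bound. We use one first-moment argument and no covering. Computing the expected volume of a random set by Fubini's theorem goes back to Robbins [9], and comparing an uncovered volume with that of a small ball is a device of Rogers [10].

Section 1 fixes notation. Sections 2 and 3 treat the upper and lower bounds, and Section 3 ends with Main Theorem A. Sections 4 and 5 prove Main Theorems B and C. Section 6 takes stock of the simplification.

## 1 Data points on a submanifold

Throughout, $M$ is a compact smooth $d$-dimensional submanifold of $\mathbb R^n$, possibly with boundary and corners. We write $d_M(x,y)$ for the infimum of the lengths of arcs in $M$ from $x$ to $y$, so that $\|x-y\|\le d_M(x,y)$. As in the Main Theorems of [1], we assume that $M$ is *geodesically convex*: every pair $x,y$ is joined by a geodesic of length $d_M(x,y)$.

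The *data points* form a finite subset of $M$, and are the vertices of a graph $G$. An edge $xy$ has length $\|x-y\|$, and $d_G(x,y)$ is the least length of a path in $G$ from $x$ to $y$, or $\infty$ if there is none. Our goal is:

$$(1-\lambda_1)\,d_M(x,y)\le d_G(x,y)\le(1+\lambda_2)\,d_M(x,y)\quad\text{for all data points }x,y. \tag{$*$}$$

## 2 Dense samples

The data satisfy the *$\delta$-sampling condition* if each point of $M$ is within $d_M$-distance $\delta$ of a data point.

**Descent Lemma.** *Let $0<2\delta<\epsilon$. Suppose that the $\delta$-sampling condition holds, and that $G$ joins any two data points with $\|x-y\|\le\epsilon$. Then*

$$d_G\le C\,d_M,\qquad\text{where } C=\frac{\epsilon}{\epsilon-2\delta}.$$

**Proof.** We use induction on $d_M(x,y)$, which takes finitely many values on pairs of data points. If $d_M(x,y)\le\epsilon$, then $x=y$ or $xy$ is an edge, and the claim is clear.

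Otherwise, travel a distance $\epsilon-\delta$ from $x$ along a shortest geodesic to $y$, and let $z$ be a data point within $\delta$ of the point reached. Then

$$d_M(x,z)\le\epsilon,\qquad d_M(z,y)\le d_M(x,y)-(\epsilon-2\delta).$$

So $xz$ is an edge, the induction hypothesis applies to $z,y$, and

$$d_G(x,y)\le\epsilon+C\big(d_M(x,y)-(\epsilon-2\delta)\big)=C\,d_M(x,y).\qquad\square$$

## 3 Curvature of the embedding

We use two parameters from [1], either of which may be infinite. The *minimum radius of curvature* $r_0$ is the largest number such that all unit-speed geodesics of $M$, viewed as curves in $\mathbb R^n$, have acceleration of norm at most $1/r_0$. The *minimum branch separation* $s_0$ is the largest number such that all $x,y\in M$ with $\|x-y\|<s_0$ have $d_M(x,y)\le\pi r_0$.

**Chord Lemma.** *Let $\lambda>0$, and let $x,y\in M$ satisfy $\|x-y\|<s_0$.*

*(a) We have $d_M(x,y)\le(\pi/2)\|x-y\|$.*

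*(b) If $\|x-y\|\le(2/\pi)r_0\sqrt{24\lambda}$, then $(1-\lambda)\,d_M(x,y)\le\|x-y\|$.*

**Proof.** Assume $\ell=d_M(x,y)>0$, and put $\theta=\ell/(2r_0)\le\pi/2$. Parametrise a shortest geodesic from $x$ to $y$ by $u\in[-1,1]$, with constant speed $\ell/2$. Its unit tangent $T(u)$ moves on the unit sphere with speed at most $\theta$. A path on the unit sphere is at least as long as the angle between its endpoints, so the angle between $T(u)$ and $T(0)$ is at most $\theta|u|$. Hence

$$\frac{\|y-x\|}{\ell}\ \ge\ \frac{\langle y-x,T(0)\rangle}{\ell}\ =\ \frac12\int_{-1}^1\langle T(u),T(0)\rangle\,du\ \ge\ \int_0^1\cos(\theta u)\,du .$$

The last integral is at least $\int_0^1\cos(\pi u/2)\,du=2/\pi$, which proves (a). It is also at least $\int_0^1(1-\theta^2u^2/2)\,du=1-\theta^2/6$. Under the hypothesis of (b), part (a) gives $\ell\le r_0\sqrt{24\lambda}$, so $\theta^2/6\le\lambda$. This proves (b). $\square$

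**Main Theorem A.** *Let $\lambda_1,\lambda_2\in(0,1)$ and $\epsilon_{min},\epsilon_{max},\delta>0$. Then $(*)$ holds under the following conditions.*

1. *Any two data points with $\|x-y\|\le\epsilon_{min}$ are joined in $G$.*
2. *No edge of $G$ is longer than $\epsilon_{max}$.*
3. *The $\delta$-sampling condition holds.*
4. *$M$ is geodesically convex.*
5. *$\epsilon_{max}<s_0$.*
6. *$\epsilon_{max}\le(2/\pi)r_0\sqrt{24\lambda_1}$.*
7. *$\delta\le\lambda_2\epsilon_{min}/(2+2\lambda_2)$.*

Conditions 1–6 are those of [1]. Condition 7 follows from the condition $\delta\le\lambda_2\epsilon_{min}/4$ imposed there, since $\lambda_2<1$.

**Proof.** Condition 7 says that $\epsilon_{min}-2\delta\ge\epsilon_{min}/(1+\lambda_2)$, so the Descent Lemma gives the upper bound. By conditions 2, 5 and 6, part (b) of the Chord Lemma applies to every edge, with $\lambda=\lambda_1$. Thus every path $x=x_0,\dots,x_p=y$ in $G$ has length

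$$\sum_i\|x_i-x_{i-1}\|\ \ge\ (1-\lambda_1)\sum_i d_M(x_{i-1},x_i)\ \ge\ (1-\lambda_1)\,d_M(x,y).\qquad\square$$

## 4 Random samples

Now let the data form a Poisson process on $M$ with density $\alpha$, where $0<\alpha_{min}\le\alpha\le\alpha_{max}<\infty$. The number of data points in a measurable set $S$ is then a Poisson variable with mean $\int_S\alpha$.

Let $B_p(r)$ be the closed $d_M$-ball of radius $r$ about $p$, and let $N_p(r)$ count the data points in it. Write $V$ for the volume of $M$, and $V_{min}(r)$, $V_{max}(r)$ for the infimum and supremum of $\operatorname{Vol}B_p(r)$ over $p\in M$. By compactness, $V_{min}(r)>0$.

**Averaging Lemma.** *For $r>0$ and any integer $k\ge0$,*

$$\Pr\big(N_m(2r)\le k\text{ for some }m\in M\big)\le\frac{V}{V_{min}(r)}\,\sup_p\Pr\big(N_p(r)\le k\big), \tag{1}$$

$$\Pr\big(N_m(r)>k\text{ for some }m\in M\big)\le\frac{V}{V_{min}(r)}\,\sup_p\Pr\big(N_p(2r)>k\big). \tag{2}$$

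**Proof.** Let $S=\{p:N_p(r)\le k\}$. If $N_m(2r)\le k$, then $S$ contains $B_m(r)$, because $B_p(r)\subset B_m(2r)$ for $p\in B_m(r)$. By Markov's inequality and Fubini's theorem, the left side of (1) is therefore at most

$$\Pr\big(\operatorname{Vol}S\ge V_{min}(r)\big)\le\frac1{V_{min}(r)}\int_M\Pr(p\in S)\,dp .$$

This gives (1). For (2), apply the same inequality to $S=\{p:N_p(2r)>k\}$, which contains $B_m(r)$ whenever $N_m(r)>k$. $\square$

A Poisson variable with mean $a$ vanishes with probability $e^{-a}$. So (1), with $k=0$ and $r=\delta/2$, gives

$$\Pr(\text{the $\delta$-sampling condition fails})\le\frac{V\,e^{-\alpha_{min}V_{min}(\delta/2)}}{V_{min}(\delta/2)}. \tag{3}$$

From now on, fix $\lambda_1,\lambda_2,\mu\in(0,1)$ and a scale $\epsilon>0$ with

$$\epsilon<s_0,\qquad \epsilon\le(2/\pi)r_0\sqrt{24\lambda_1}.$$

We always take $\epsilon_{max}=\epsilon$, so conditions 4–6 hold. The *$\epsilon$-rule* joins two data points exactly when $\|x-y\|<\epsilon$.

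**Main Theorem B.** *Let $G$ be given by the $\epsilon$-rule. Then $(*)$ holds with probability at least $1-\mu$ if*

$$\alpha_{min}>\frac1{V_{min}(\lambda_2\epsilon/8)}\,\log\frac{V}{\mu\,V_{min}(\lambda_2\epsilon/8)} .$$

**Proof.** Put $\epsilon_{min}=(1+\lambda_2)\epsilon/2<\epsilon$ and $\delta=\lambda_2\epsilon/4$. Conditions 1, 2 and 7 hold. By (3), condition 3 fails with probability at most $\mu$. $\square$

**Remark.** In [1], Main Theorems B and C are stated for $M$ isometric to a convex domain, with boundary effects neglected. This means substituting $\eta_dr^d$ for $V_{min}(r)$ and $V_{max}(r)$, where $\eta_d$ is the volume of the Euclidean unit $d$-ball. After this substitution our hypothesis follows from the one in [1], which has $\lambda_2\epsilon/16$ inside the logarithm. Before it, our statement is valid with both boundary and curvature.

## 5 The K-rule

The *$K$-rule* joins each data point to the $K$ others nearest to it in Euclidean distance, or to all others if there are fewer than $K$. Ties are broken arbitrarily.

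**Main Theorem C.** *Let $G$ be given by the $K$-rule. Suppose that $0<\rho\le\epsilon$ and*

$$2\,\alpha_{max}V_{max}(2\rho)\ \le\ K+1\ \le\ \tfrac12\,\alpha_{min}V_{min}(\epsilon/2). \tag{4}$$

*Put $\delta=\lambda_2\rho/(2\pi)$. Then $(*)$ fails with probability at most*

$$\frac{V\,e^{-\alpha_{min}V_{min}(\delta/2)}}{V_{min}(\delta/2)}+\frac{V\,e^{-(K+1)/4}}{V_{min}(\epsilon/2)}+\frac{V\,(e/4)^{(K+1)/2}}{V_{min}(\rho)}. \tag{5}$$

**Proof.** Put $\epsilon_{min}=2\rho/\pi<s_0$. Then $\delta=\lambda_2\epsilon_{min}/4$, so condition 7 holds. By (3), the first term of (5) bounds the probability that condition 3 fails. For conditions 2 and 1 we use Chernoff's method [11]: apply Markov's inequality to $t^N$, where $\mathbb E\,t^N=e^{(t-1)a}$ for a Poisson variable $N$ with mean $a$.

Condition 2 holds if $N_m(\epsilon)>K$ for all $m$, since each data point then has at least $K$ others within Euclidean distance $\epsilon$. By (4), $N=N_p(\epsilon/2)$ has mean $a\ge2(K+1)$, so

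$$\Pr(N\le K)\le2^K\,\mathbb E\,2^{-N}=2^Ke^{-a/2}\le(2/e)^{K+1}\le e^{-(K+1)/4}.$$

With (1), this gives the second term of (5).

Condition 1 holds if $N_m(\rho)\le K$ for all $m$. Indeed, by part (a) of the Chord Lemma, the other data points within Euclidean distance $\epsilon_{min}$ of a data point $x$ lie in $B_x(\rho)$. There are then fewer than $K$ of them, so all are joined to $x$. By (4), $N=N_p(2\rho)$ has mean $a\le(K+1)/2$, so

$$\Pr(N>K)\le2^{-(K+1)}\,\mathbb E\,2^N=2^{-(K+1)}e^a\le(e/4)^{(K+1)/2}.$$

With (2), this gives the third term. $\square$

To recover the constants of [1], substitute $\eta_dr^d$ for the ball volumes and write $A=\alpha_{max}/\alpha_{min}$. Take $K+1=\frac12\alpha_{min}\eta_d(\epsilon/2)^d$, as in [1], and $\rho=\frac{\epsilon}{4}(4A)^{-1/d}$. Both inequalities in (4) become equalities, and

$$V_{min}(\delta/2)=\frac{\eta_d(\lambda_2\epsilon/16\pi)^d}{4A},\qquad V_{min}(\rho)=\frac{\eta_d(\epsilon/4)^d}{4A}.$$

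The three conditions

$$\alpha_{min}>\frac{4A}{\eta_d(\lambda_2\epsilon/16\pi)^d}\,\log\frac{8AV}{\mu\,\eta_d(\lambda_2\epsilon/32\pi)^d}, \tag{6}$$

$$e^{-(K+1)/4}\le\frac{\mu\,\eta_d(\epsilon/4)^d}{4V},\qquad (e/4)^{(K+1)/2}\le\frac{\mu\,\eta_d(\epsilon/8)^d}{16AV} \tag{7}$$

then bound the terms of (5) by $2^{-d}\mu/2$, $2^{-d}\mu/4$ and $2^{-d}\mu/4$. Their sum is less than $\mu$.

**Remark.** Conditions (6) and (7) are the ones that the argument of [1] produces. The statement printed there omits both factors $A$ from (6). This is harmless for constant density, but in general it makes the statement false.

To see this, take $M=[0,1]$ and fix $\epsilon,\lambda_1,\lambda_2,\mu$. In the middle of $M$ place consecutive intervals $I,J,I'$ of lengths $K^{-2},2K^{-2},K^{-2}$. Let $\alpha=K^4$ on $I\cup I'$, and $\alpha=\alpha_{min}=2(K+1)/\epsilon$ elsewhere. Since $A=O(K^3)$, the printed hypotheses hold for large $K$.

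The expected numbers of data points in $I,J,I'$ are $K^2$, $O(1/K)$, $K^2$. So, with probability tending to 1, $J$ is empty while $I$ and $I'$ each contain more than $K$ data points. A point to the left of $J$ is strictly closer to all of $I$ than to anything on the right of $J$, and symmetrically for $I'$. Hence no edge crosses $J$, and $G$ is disconnected. The boundary of $M$ plays no part in this failure.

## 6 Concluding Remarks

For the $\epsilon$-rule, the Asymptotic Convergence Theorem is immediate from Main Theorem B. For the $K$-rule, keep $A$ fixed and take $K+1=\lfloor\frac12\alpha_{min}V_{min}(\epsilon/2)\rfloor$. Choose $\rho\le\epsilon$ so small that $8AV_{max}(2\rho)\le V_{min}(\epsilon/2)$. Then (4) holds for large $\alpha_{min}$, and (5) tends to zero as $\alpha_{min}\to\infty$.

Main Theorem A has been reduced to one induction step and one integral. Apart from the triangle inequality, the only geometric fact needed is that great circles give the shortest paths on a sphere. The intermediate metric $d_S$ of [1], the subdivision with its separate end pieces, the coverings, and the whole Appendix are no longer needed.

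We claim no improvement on the classical projection argument behind the Chord Lemma. Some proof of part (b) is unavoidable, since it is the lower bound of Main Theorem A for a single edge. Compared with a proof that combines that argument with the subdivision of [3] and the coverings of [1], the savings lie in the Descent Lemma and the Averaging Lemma.

Finally, we have not sought the best error term. Under a positive reach hypothesis, a longer argument gives an error that is quadratic in $\delta/\epsilon$ [5, Theorem 3.5]. The same paper compares the $K$-rule with the $\epsilon$-rule for samples of fixed size [5, Proposition 4.4].
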